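\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\prj}{\mathbb{P}}
\newcommand{\cv}[1]{\operatorname{conv}(#1)}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}

\begin{document}

\title{Convex Bodies That Are Quadratic Images of a Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ be a convex body in $\re^m$. We ask when $K$ is the closed convex hull of a set parameterized by quadratic polynomials under a single quadratic constraint, with any number of parameters. Equivalently, we ask when $K$ is a quadratic image of a Euclidean ball. If $m\geq 3$ and $K$ is bounded by a nonsingular hypersurface transversal to the hyperplane at infinity, this happens only for ellipsoids. If the polar of $K$ is an algebraic interior bounded by a nonsingular hypersurface, it happens exactly when the polar is rigidly convex. A common denominator changes the answer. Every positively curved body of the second kind is the image of a ball under quadratic rational functions with one denominator, and so is every smooth, positively curved, semialgebraic body in the plane.
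\end{abstract}

\section{Introduction}

Quadratic parameterizations are one of the few settings in which convex hulls can be written down exactly. Let
\[
V=\{(f_1(x),\ldots,f_m(x)):\,x\in T\},
\]
where the $f_i$ are quadratic polynomials and $T\subseteq\re^n$ is given by one quadratic equation or inequality. Nie \cite{Nie} showed that the first moment relaxation describes $\cv{V}$ up to closure. Under a definiteness condition, he extended this to quotients $f_i/f_0$ with a common quadratic denominator. We consider the inverse question: {\it which convex bodies do these theorems describe, and does the denominator give new ones?} There is no bound on $n$, so degrees and dimension counts do not decide it.

The question has been studied when the $f_i$ are forms and $T$ is the unit sphere. Then $V$ is a joint numerical range, and the bodies $\cv{V}$ are the polars of spectrahedra; see \cite{PSW} for their algebraic geometry. Helton and Spitkovsky \cite{HS} found all possible shapes in the plane, using the theorem of Helton and Vinnikov \cite{HV} on rigid convexity. In higher dimensions, Kummer and Netzer \cite{KN} recently proved that strictly hyperbolic polynomials define spectrahedra. Linear terms take us outside this theory. For instance,
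\[
\operatorname{conv}\{(x,x^2):\,1-x^2\geq0\}=\{z\in\re^2:\,z_1^2\leq z_2\leq1\}.
\]
The polar of this body about an interior point has nonexposed faces, so it is not a spectrahedron.

Polynomial images of balls in arbitrary degree are treated in \cite{FU,KPS}. In degree two, Nie's theorem gives a necessary condition: the body must be a projected spectrahedron. This excludes the examples of Scheiderer \cite{Sch18}. It excludes no smooth semialgebraic body of positive curvature, by results of Helton and Nie \cite{HN} and Scheiderer \cite{Sch25}.

In this paper we show that polynomial parameterizations are much more restricted than that. The restrictions come from the complex critical values of a quadratic function on a sphere (Section~2). For $m\geq3$, ellipsoids are the only bodies obtained whose boundary is a nonsingular hypersurface transversal to infinity (Section~3). When the polar is an algebraic interior with a nonsingular boundary hypersurface, the body is obtained if and only if the polar is rigidly convex (Section~4). With a denominator, on the other hand, one obtains every smooth, positively curved semialgebraic body whose dual hypersurface has finitely many singular points on the boundary of the polar (Section~5). This includes bodies excluded by each of the two preceding results.

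\bigskip
{\it Notations} \,
A convex body is a compact convex set $K\subset\re^m$ with interior points, and always $m\geq2$. Its support function is $h(u)=\max_{z\in K}u^Tz$. Quadratic means of degree at most two. As in \cite{Nie}, $S(q)$ and $E(q)$ are the real sets $\{q\geq0\}$ and $\{q=0\}$, and $\bullet$ is the Frobenius inner product. For complex vectors, $x^Tx'$ is bilinear and $\|x\|$ is the Hermitian norm. A form is {\it nonsingular} if its gradient vanishes at no nonzero complex point.

\section{Critical values on a sphere}

Call a convex body $K$ a {\it quadratic hull} if $K=\overline{\cv{f(T)}}$, where $f:\re^n\to\re^m$ is a quadratic polynomial map and $T=S(q)$ or $T=E(q)$ for a quadratic $q$. In the next lemma, $n$ and $f$ may differ from one statement to another.

\begin{lem}\label{lem:sphere}
For a convex body $K$, the following are equivalent.
\begin{itemize}
\item[(i)] $K$ is a quadratic hull.
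\item[(ii)] $K$ is the convex hull of a quadratic polynomial image of a unit sphere.
\item[(iii)] $K$ is a quadratic polynomial image of a closed unit ball.
\end{itemize}
\end{lem}

\begin{proof}
Clearly (iii) implies (i). If (ii) holds, then by \cite[Theorem~2.1]{Nie}, $K$ is an affine image of $\{(x,X):X\succeq xx^T,\ I\bullet X=1\}$. This set is the image of the ball $\|x\|^2+W\bullet W\leq1$, with $W\in\re^{n\times n}$, under
\[
(x,W)\mapsto\big(x,\ xx^T+WW^T+(1-\|x\|^2-W\bullet W)e_1e_1^T\big).
\]
So (iii) holds.

Assume (i). Then $f$ is bounded and nonconstant on $T$. Let $Q$ be the matrix of the quadratic part of $q$. If $T=S(q)$ and $Q$ has a positive eigenvalue, every line whose direction $w$ satisfies $w^TQw>0$ has a half-line in $T$. Then $f$ is constant on all these lines, hence constant, which is impossible.

Suppose $T=E(q)$ with $Q$ indefinite, and let $x\neq x'$ be in $T$. If $Q(x-x')=0$, the line through them lies in $T$. Otherwise they lie in a plane on whose directions $Q$ is indefinite, and this plane meets $T$ in a hyperbola or two crossing lines. A bounded polynomial on any of these curves is constant. So $f(x)=f(x')$, which is again impossible.

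We may therefore assume $Q\preceq0$. In suitable affine coordinates, $q=c-\|x'\|^2+d^Tx''$. If $d\ne0$, then $T$ is a polynomial image of a Euclidean space, and $f$ is constant on $T$. So $d=0$, and $f$ does not depend on $x''$ on $T$. Thus $f(T)$ is a quadratic image of a sphere or a ball. A ball is a projection of a sphere, so (ii) holds.
\end{proof}

For the rest of this section, let $K=\operatorname{conv}\{f(x):\|x\|=1\}$ and write
\[
u^Tf(x)=a(u)+2b(u)^Tx+x^TF(u)x,
\]
where $a,b,F$ are linear in $u$ and $F(u)$ is symmetric. For $u\in\cpx^m$, a {\it critical pair} at $u$ is a solution $(x,y)\in\cpx^n\times\cpx$ of
\begin{equation}\label{crit}
(yI-F(u))x=b(u),\qquad x^Tx=1.
\end{equation}
Its {\it critical value} is $t=u^Tf(x)=a(u)+y+b(u)^Tx$. Multiplying $u$ by a scalar multiplies $y$ and $t$ by that scalar. We have $\|x\|\geq1$, with equality only for real $x$. Hence
\begin{equation}\label{ybound}
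|y|\leq\|F(u)\|+\|b(u)\|.
\end{equation}
Two critical pairs at the same $u$ satisfy $b^T(x_1-x_2)=(y_2-y_1)x_1^Tx_2$. This gives the classical identity (cf.\ \cite{FG,Gan})
\begin{equation}\label{two}
t_1-t_2=(y_1-y_2)(1-x_1^Tx_2).
\end{equation}
When $u$ is real, we can apply it to a pair and its conjugate:
\begin{equation}\label{imag}
\im t=(1-\|x\|^2)\im y .
\end{equation}
For real $u$, the maximum $h(u)$ is a critical value. Every real critical pair with this value satisfies
\begin{equation}\label{psd}
yI-F(u)\succeq0,
\end{equation}
because $u^Tf(x)-u^Tf(x')=(x'-x)^T(yI-F(u))(x'-x)$ for all unit vectors $x'$.

Real critical points stay on the sphere, so their values vary with bounded speed. Complex critical points can escape to infinity. Their values nevertheless obey the following rule.

\begin{pro}\label{pro:slope}
Let $u_0,w\in\re^m$, and let $t:(0,\epsilon)\to\cpx$ be a semialgebraic function such that $t(r)$ is a critical value at $u_0+rw$ for every $r$. If $t(r)$ is bounded as $r\to0$, then so is $t'(r)$.
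\end{pro}

\begin{proof}
Choose a critical pair $(x(r),y(r))$ with value $t(r)$ semialgebraically. For small $r>0$, its entries are convergent Puiseux series, and $y$ is bounded by \eqref{ybound}. Differentiating and using \eqref{crit} gives
\begin{equation}\label{envelope}
t'=w^Tf(x)+2y\,x^Tx'=w^Tf(x).
\end{equation}
By Rellich's theorem \cite[Chapter~II, \S6]{Kato}, the real symmetric matrix $F(u_0+rw)$ has an orthonormal eigenbasis that is real analytic at $r=0$. In this basis,
\[
(y-\lambda_i)x_i=b_i,\qquad \sum_i x_i^2=1,\qquad t=a+y+\sum_i b_ix_i,
\]
where $a,b_i,\lambda_i$ are convergent real power series in $r$.

Suppose $y$ is also a real power series. Each $b_ix_i$ is zero or equals $b_i^2/(y-\lambda_i)$. So $t$ is a bounded Laurent series, hence analytic, and we are done. Otherwise, let $\eta_0r^e$ be the first term of $y$ with a noninteger exponent or a nonreal coefficient. Write
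\[
y=\lambda(r)+r^e\eta(r),\qquad \lambda\in\re[r],\quad e\geq0,\quad \eta(r)\to\eta_0\neq0 .
\]
Now $x_i=b_i/(y-\lambda_i)$ for all $i$.

{\it Case 1: $e$ is not an integer.} Divide the indices with $x_i\not\equiv0$ into two groups. If $\lambda-\lambda_i$ has order less than $e$, the leading term of $x_i$ is $cr^k$ with $c$ real and $k\in\mathbb Z$. If its order is greater than $e$, the leading term is $c\eta_0^{-1}r^{k-e}$ with $c$ real and $k\in\mathbb Z$. Within each group, the leading terms of the squares $x_i^2$ cannot cancel. The sum of squares over the first group, if nonempty, has order in $2\mathbb Z$. For the second group, the order is in $2\mathbb Z-2e$. So the two sums cannot cancel each other either. Their total is $1$, and therefore every $x_i$ is bounded. By \eqref{envelope}, so is $t'$.

{\it Case 2: $e$ is an integer and $\eta_0\notin\re$.} Treat $\eta$ as an independent variable, and put
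\[
\Psi(r,\eta)=\sum_i\frac{b_i(r)^2}{\lambda(r)-\lambda_i(r)+r^e\eta},\qquad
\Theta=a+\lambda+r^e\eta+\Psi .
\]
Along $\eta=\eta(r)$ we have $\Theta=t$ and $\partial_\eta\Theta=r^e(1-\sum x_i^2)=0$. Thus $t'=\partial_r\Theta$, and it suffices to show that $\Psi$ is holomorphic at $(0,\eta_0)$.

Since $\eta_0$ is not real, each denominator is a power of $r$ times a holomorphic function that is nonzero at $(0,\eta_0)$. So if $\Psi$ is not holomorphic, then $\Psi=r^{-j}\psi$ with $j>0$, $\psi$ holomorphic, and $\psi(0,\cdot)\not\equiv0$. Boundedness of $t$ forces $\psi(0,\eta_0)=0$. On the other hand, $\im\Psi\cdot\im\eta\leq0$ for $r>0$. Hence $\im\psi(0,\eta)$ does not change sign near $\eta_0$. This contradicts the open mapping theorem.
\end{proof}

\section{A nonsingular boundary}

Suppose $g(z)$ is a real polynomial of degree $d\geq1$ on $\re^m$. Let $\tilde g(z_0,z)$ be its homogenization and $g_d(z)=\tilde g(0,z)$ its leading form. For a general $g$, both forms are nonsingular. Geometrically, this says that the complex projective hypersurface of $g$ is smooth and transversal to the hyperplane at infinity.

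\begin{theorem}\label{thm:primal}
Let $m\geq3$, and let $\tilde g$ and $g_d$ be nonsingular. If $g$ vanishes on a nonempty open part of the boundary of a quadratic hull $K\subset\re^m$, then $E(g)$ is a hyperplane or an ellipsoid. In particular, if $\partial K\subseteq E(g)$, then $K$ is a solid ellipsoid.
\end{theorem}

The idea is to find a point at infinity where the complex hypersurface has a real normal direction. Near such a point, the tangent hyperplanes violate Proposition~\ref{pro:slope}. The following lemma supplies the point. For $m=3$, it also follows from Klein's formula for real plane curves \cite{Kle}.

\begin{lem}\label{lem:tangent}
Let $\varphi$ be a nonsingular real form of degree $d\geq2$ in $m\geq3$ variables, other than a definite quadratic form. Then some real hyperplane is tangent to $Y=\{\varphi=0\}\subset\prj^{m-1}(\cpx)$.
\end{lem}

\begin{proof}
This is clear if $Y$ has a real point. Assume it has none, so that $d\geq4$, and assume that no real hyperplane is tangent. Consider the compact manifold
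\[
N=\{([z],u)\in Y\times S^{m-1}:\ u^Tz=0\}.
\]
We use cohomology with real coefficients.

For $[z]\in Y$, the real and imaginary parts of $z$ span an oriented plane. So $N\to Y$ is the sphere bundle of an oriented vector bundle of rank $m-2$. By the Gysin sequence, the kernel of $H^{m-2}(Y)\to H^{m-2}(N)$ has dimension at most one.

The projection $N\to S^{m-1}$ is a submersion, since real hyperplanes are transversal to $Y$. It is therefore a fiber bundle. Its fiber $Y'$ is a smooth hypersurface of complex dimension $m-3$. By the Wang sequence, $H^{m-2}(N)\to H^{m-2}(Y')$ is injective. The last space has dimension at most one, by the Lefschetz hyperplane theorem and Poincar\'e duality.

Thus $\dim H^{m-2}(Y)\leq2$. But the primitive part of $H^{m-2}(Y)$ has dimension
\[
\frac{(d-1)^m+(-1)^m(d-1)}{d}\ \geq\ (d-1)(d-2)\ \geq\ 6
\]
(see \cite[Chapter~5]{Dim}), a contradiction.
\end{proof}

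\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Write $K$ as in Lemma~\ref{lem:sphere}(ii). Suppose $d\geq2$ and $g_d$ is not a definite quadratic form. We derive a contradiction. Let $X=\{\tilde g=0\}\subset\prj^m(\cpx)$, which is smooth and irreducible, and let $Y=X\cap\{z_0=0\}$.

At a point $z$ of the given part of $\partial K$, the tangent hyperplane of $E(g)$ supports $K$. Therefore
\begin{equation}\label{tangentcrit}
\nabla g(z)^Tz\ \text{ is a critical value at }\ \nabla g(z).
\end{equation}
The set of $z\in X\setminus Y$ satisfying \eqref{tangentcrit} is constructible, and we have just seen that it is Zariski dense. So \eqref{tangentcrit} holds outside a proper subvariety $\Delta\subset X$ containing $Y$.

By Lemma~\ref{lem:tangent}, there is a point $\omega=[0:\zeta]\in Y$ such that $\nabla g_d(\zeta)$ is a nonzero multiple of a real vector $u_0$. We may assume that the first coordinate of $u_0$ is $1$. Near $\omega$ on $X$, define holomorphic functions
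\[
u=\frac{\nabla_z\tilde g}{\partial\tilde g/\partial z_1},\qquad
t=-\frac{\partial\tilde g/\partial z_0}{\partial\tilde g/\partial z_1}.
\]
At affine points $[1:z]$, Euler's identity gives $t=u^Tz$. Also $u^Tdz=0$ on $X$, and so
\begin{equation}\label{legendre}
dt=z^Tdu .
\end{equation}

The point $\omega$ is isolated in the fiber $u=u_0$. Indeed, the Gauss map of a smooth projective hypersurface of degree at least two is finite. A curve in the fiber that lies in $Y$ would be contracted by the Gauss map of $Y$. On any other curve in the fiber, $t$ is constant by \eqref{legendre}, so the curve would be contracted by the Gauss map of $X$.

Hence $u$ is a finite map germ from $(X,\omega)$ to the affine space $\{u_1=1\}$. Both have dimension $m-1$, and $u(\Delta)$ is a proper analytic germ. Choose a general real vector $w$ with $w_1=0$. Then $u_0+rw\notin u(\Delta)$ for small $r\neq0$. Moreover $w^T\zeta\neq0$, since $u_0^T\zeta=0$ shows that $\zeta$ is not a multiple of $e_1$.

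The preimage of the line $u_0+\cpx w$ is an algebraic curve through $\omega$. On one of its branches, we get affine points $z(r)\notin\Delta$ for small $r>0$, semialgebraic in $r$, with
\[
u=u_0+rw,\qquad [1:z(r)]\to[0:\zeta]\quad\text{as } r\to0 .
\]
By \eqref{tangentcrit}, $t(r)$ is a critical value at $u_0+rw$. It is bounded, because $t$ is holomorphic at $\omega$. But \eqref{legendre} gives $t'(r)=w^Tz(r)$, which is unbounded since $w^T\zeta\ne0$. This contradicts Proposition~\ref{pro:slope}.
\end{proof}

\begin{exm}\label{exm:quartic}
For $m\geq3$, consider
\[
\Big\{z:\ \sum_i z_i^{2k}\leq1\Big\}\quad(k\geq2),\qquad
\Big\{z:\ \sum_i(z_i^4+z_i^2)\leq1\Big\}.
\]
The leading forms are nonsingular, and $1$ is not a complex critical value of either polynomial. So these bodies are not quadratic images of a ball of any dimension, although they have simple semidefinite representations. The second one has positive curvature.
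\qed
\end{exm}

Neither nonsingularity assumption can be dropped.

\begin{exm}
On the unit disc, take the maps
\[
(x_1,\ x_2,\ x_1^2+x_2^2)\qquad\text{and}\qquad(x_1^2-x_2^2,\ 2x_1x_2,\ x_1^2+x_2^2).
\]
The first convex hull is partly bounded by a paraboloid, for which only $g_d$ is singular. The second is partly bounded by a cone, for which only $\tilde g$ is singular.
\qed
\end{exm}

\section{A nonsingular polar}

Suppose now that $G(t,u)$ is a real form on $\re\times\re^m$ such that
\begin{equation}\label{largest}
h(u)\ \text{ is the largest real root of }\ G(\cdot,u)\qquad\text{for all }u\in\re^m .
\end{equation}
When $0$ is interior to $K$, this says that the polar $\{h\leq1\}$ is an algebraic interior defined by $G(1,u)$, in the sense of \cite{HV}. Condition (ii) below is then its rigid convexity.

\begin{theorem}\label{thm:dual}
Let $K$ be a convex body satisfying \eqref{largest} with $G$ nonsingular. The following are equivalent.
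\begin{itemize}
\item[(i)] $K$ is a quadratic hull.
\item[(ii)] For every $u\in\re^m$, all roots of $G(\cdot,u)$ are real.
\item[(iii)] $K=\operatorname{conv}\{(x^TF_1x,\ldots,x^TF_mx):\|x\|=1\}$ for some real symmetric matrices $F_i$.
\end{itemize}
\end{theorem}

The new implication is from (i) to (ii). The step from (ii) to (iii) rests on the following result, which for $m=2$ is contained in \cite{HV}.

\begin{theorem}[{\cite[Theorem~1]{KN}}]\label{thm:KN}
Let $G$ be a real form with $G(1,0)\neq0$, such that $G(\cdot,u)$ has only real and simple roots for every real $u\neq0$. Then the set of $(t,u)$ for which $t$ is at least the largest root of $G(\cdot,u)$ is a spectrahedral cone.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Taking $u=0$ in \eqref{largest} shows $G(1,0)\ne0$. Clearly (iii) implies (i).

Assume (ii). At a root of multiplicity $k\geq2$ with $u\neq0$, some $\partial G/\partial u_i$ is nonzero. Changing $u_i$ by $r$ splits this root like the $k$-th roots of $cr$, with $c\neq0$. These are not all real for both signs of $r$. So the roots are simple, and $\{t\geq h(u)\}$ is spectrahedral by Theorem~\ref{thm:KN}. As $(1,0)$ is an interior point, this cone can be written as $\{tI-\sum u_iF_i\succeq0\}$. Then the two sets in (iii) have the same support function.

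Now assume (i), and write $K$ as in Lemma~\ref{lem:sphere}(ii). The cone $C=\{G=0\}\subset\cpx^{m+1}$ is irreducible. It is also normal, being a hypersurface of dimension $m\geq2$ that is smooth away from $0$. Suppose (ii) fails. Nonreal roots then occur for an open set of real $u$, so
\[
C'=\{(t,u)\in C:\ u\in\re^m,\ t\notin\re\}
\]
is Zariski dense in $C$.

On some open ball in $\re^m$, choose a maximizing critical pair $(x(u),y(u))$ that is semialgebraic and analytic in $u$. Let $Z$ be the complex Zariski closure of the points $(h(u),u,x(u),y(u))$. It is irreducible of dimension $m$, and it consists of critical pairs together with their values. The projection $Z\to C$ is dominant, so its image meets $C'$.

If $\det(yI-F(u))$ vanished on $Z$, then $y$ would be real at every point of $Z$ with $u$ real. By \eqref{imag}, $t$ would be real too, and the image would miss $C'$. Therefore
\[
Z_0=Z\cap\{\det(yI-F(u))\neq0\}
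\]
is dense in $Z$.

We claim that over a real point $(t,u)$ there is at most one point of $Z_0$, and that it is real. By \eqref{imag}, either $y$ or $x$ is real. By \eqref{crit} and the invertibility of $yI-F(u)$, each of them determines the other, and both are real. For two such points, \eqref{two} gives $y_1=y_2$ or $x_1^Tx_2=1$. The latter means $x_1=x_2$. This proves the claim.

Real points are Zariski dense in $C$, so $Z_0\to C$ is birational. Thus $y$ is a rational function on $C$. By \eqref{ybound} it is bounded by a multiple of $\|u\|$. Since $C$ is normal, $y$ is a polynomial on $C$. The same bound, applied along lines through $0$, shows that this polynomial is homogeneous of degree one:
\[
y=\alpha t+\beta^Tu\qquad\text{on }Z_0 .
\]
By the claim, we may take $\alpha$ and $\beta$ real.

For general real $u$, both $(h(u),u)$ and $(h(-u),-u)$ lift to real points of $Z_0$. Adding the two inequalities \eqref{psd} gives $\alpha\,(h(u)+h(-u))\geq0$, so $\alpha\geq0$. At a point of $Z_0$ over $C'$, however, \eqref{imag} gives
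\[
1=\alpha\,(1-\|x\|^2)\leq0 .
\]
This contradiction proves (ii).
\end{proof}

\begin{exm}\label{exm:norm}
For any $m\geq2$, let $K$ be the body with support function
\[
h(u)=\Big(\|u\|^4+\sum_i u_i^4\Big)^{1/4}.
\]
The form $G=t^4-(u^Tu)^2-\sum u_i^4$ is nonsingular and has the nonreal roots $\pm\sqrt{-1}\,h(u)$. So $K$ is not a quadratic hull. Its boundary is smooth with positive curvature, because $h^4$ has a positive definite Hessian away from $0$.
\qed
\end{exm}

\section{A common denominator}

We now allow a denominator, as in \cite[Section~4]{Nie}.

\begin{theorem}\label{thm:rational}
Let $K\subset\re^m$ be a semialgebraic convex body whose boundary is $C^\infty$ with positive curvature. Suppose a real form $G(t,u)$ vanishes on the graph of $h$, and $\nabla G$ vanishes on at most finitely many rays of this graph. Then there are quadratic polynomials $f_0,\ldots,f_m$ on some $\re^n$, with $f_0>0$ on the closed unit ball, such that
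\[
K=\left\{\left(\frac{f_1(x)}{f_0(x)},\ldots,\frac{f_m(x)}{f_0(x)}\right):\ \|x\|\leq1\right\}.
\]
\end{theorem}

The assumption on $G$ is automatic for $m=2$, since a reduced plane curve has finitely many singular points. It also holds in the setting of Theorem~\ref{thm:dual}.

The proof uses kernels on a set $M$. By a {\it kernel} we mean a finite sum $\sum_i\phi_i(p)\psi_i(q)$, where $\phi_i,\psi_i$ are bounded real functions on $M$. They need not be continuous. Kernels form a ring $\mathcal A$ under pointwise multiplication. A square matrix $H$ of kernels is {\it positive}, written $H\succeq0$, if the block matrix $[H(p_i,p_j)]$ is symmetric and positive semidefinite for all finite choices of points $p_i$. By the Schur product theorem, multiplication by a positive scalar kernel preserves positivity.

The first lemma is in the spirit of the multiplier theorems of Quillen \cite{Qui} and Catlin and D'Angelo \cite{CD}. It allows an error term, which makes the proof elementary. The fact that the leading term $1$ has rank one is what will produce a ball.

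\begin{lem}\label{lem:kernel}
Let $\phi:M\to\re^s$ be bounded, and let
\[
H_w(p,q)=(\phi(p)\otimes I)^T\widehat H_w\,(\phi(q)\otimes I),
\]
where the $\widehat H_w$ form a bounded family of symmetric matrices. Suppose $H_w(p,p)\succeq2\delta I$ for all $w,p$, with $\delta>0$. Then there are positive scalar kernels $k,\nu_1$ with $k(p,p)>0$ and $\nu_1(p,p)\leq1/4$, such that
\[
kH_w\succeq(1-\nu_1)I\qquad\text{for all }w .
\]
\end{lem}

\begin{proof}
Fix $p_0\in M$ and put $\theta(p)=\phi(p)-\phi(p_0)$. Then
\[
H_w(p,q)=\begin{bmatrix}I\\ \theta(p)\otimes I\end{bmatrix}^T
\begin{bmatrix}H_w(p_0,p_0)&P^T\\ P&\widehat H_w\end{bmatrix}
\begin{bmatrix}I\\ \theta(q)\otimes I\end{bmatrix},
\]
where $P=\widehat H_w(\phi(p_0)\otimes I)$ is uniformly bounded. For some $\gamma>0$ independent of $w$ and $p_0$, the middle matrix is $\succeq\delta\operatorname{diag}(I,-\gamma I)$. Hence
\[
H_w\succeq\delta\big(1-\gamma\,\theta(p)^T\theta(q)\big)I .
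\]
Partition $M$ into finitely many pieces, say $J$ of them, each with a base point $p_0$ such that $\gamma\|\theta\|^2\leq1/2$ on the piece. Let $\pi(p,q)$ be $1$ if $p,q$ lie in the same piece and $0$ otherwise. Put $\nu=\gamma\,\pi\,\theta(p)^T\theta(q)$, using the base point of each piece. Then $\pi$ and $\nu$ are positive, $\pi\nu=\nu$, $\nu(p,p)\leq1/2$, and
\[
\pi H_w\succeq\delta(\pi-\nu)I .
\]
Multiply by the positive kernel $1+\nu+\cdots+\nu^{j-1}$. The right side becomes $\delta(\pi-\nu^j)I$. By the Cauchy--Schwarz inequality, $J\pi\succeq1$. So we can take
\[
k=(J/\delta)\,\pi\,(1+\nu+\cdots+\nu^{j-1}),\qquad \nu_1=J\nu^j,
\]
with $2^j\geq4J$.
\end{proof}

Let $K$ be as in Theorem~\ref{thm:rational}, translated so that $0$ is an interior point. Put
\[
\Lambda=\{(t,u):t\geq h(u)\},\qquad M=\{p\in\partial\Lambda:\|p\|=1\},\qquad e=(1,0,\ldots,0).
\]
The set $M$ is a compact connected manifold of dimension $m-1$. It is $C^\infty$ and semialgebraic, hence analytic \cite[Chapter~8]{BCR}. For $p=(t,u)\in M$, let $\ell(p)=(1,-\nabla h(u))$ be the inner normal of $\Lambda$. The point $\nabla h(u)$ runs through $\partial K$. By smoothness and positive curvature, there is $\delta_0>0$ with
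\begin{equation}\label{curv}
\ell(p)^Tw\geq\delta_0\|w-p\|^2\qquad(w,p\in M).
\end{equation}
Helton and Nie \cite{HN} write a tangent functional as a quadratic form in $w-p$. We need a version with two points of contact.

\begin{lem}\label{lem:secant}
There are a vector of kernels $L(p,q)=L(q,p)\in\re^{m+1}$ and a family $H_w$, $w\in M$, satisfying the assumptions of Lemma~\ref{lem:kernel}, such that $L(p,p)$ is a positive multiple of $\ell(p)$ and
\[
L(p,q)^Tw=(p-w)^TH_w(p,q)(q-w)\qquad(w,p,q\in M).
\]
\end{lem}

\begin{proof}
Following Artin and Mazur \cite{AM}, let $X$ be the normalization of the complex Zariski closure of $M$. Embed it over $\re$ so that the normalization map is the projection to the first $m+1$ coordinates. At each of its points, $M$ determines a smooth branch of its Zariski closure, and hence a smooth real point of $X$. This gives an analytic section $\chi(p)=(p,\chi''(p))$ on $M$.

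Let $c$ be a vector of real generators of the ideal of $X$, with Jacobian matrix $\partial c$. Put
\[
D(p,q)=\int_0^1\partial c\big((1-s)\chi(p)+s\chi(q)\big)\,ds=\begin{bmatrix}D'&D''\end{bmatrix},
\]
where $D'$ has $m+1$ columns. This matrix is polynomial in $\chi(p),\chi(q)$ and invariant under exchanging $p$ and $q$. It annihilates $\chi(p)-\chi(q)$. The null space of $D(p,p)$ is the tangent space of $\chi(M)$, so $D''(p,p)$ is injective.

\smallskip
{\it Step 1: construction of $L$.} With $\Gamma=D''^TD''$, set
\[
E_0=\big(\det(\Gamma)I-D''\operatorname{adj}(\Gamma)D''^T\big)D' .
\]
The first factor annihilates $D''$. For $p=q$, it is a positive multiple of the orthogonal projection onto the complement of the range of $D''$. Therefore $E_0p=E_0q$ and $\ker E_0(p,p)=T_pM$. Next set
\[
E_1=(1+p^Tq)E_0-(E_0p)(p+q)^T,\qquad L=E_1^TE_1e .
\]
These are invariant under exchanging $p$ and $q$, and $E_1p=E_1q=0$. Hence
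\begin{equation}\label{secant}
L(p,q)^Tp=L(p,q)^Tq=0 .
\end{equation}
Also $\ker E_1(p,p)=T_pM+\re p=\ell(p)^\perp$. Since $\ell(p)^Te=1$, the vector $L(p,p)$ is a positive multiple of $\ell(p)$.

\smallskip
{\it Step 2: factorization through $\chi$.} Write $\xi(w,p)=\chi(p)-\chi(w)$. By \eqref{secant},
\[
L(p,q)^Tw=\big(L(p,q)-L(w,q)-L(p,w)+L(w,w)\big)^Tw .
\]
Taking divided differences in $\chi(p)$ and in $\chi(q)$ gives
\begin{equation}\label{factor}
L(p,q)^Tw=\xi(w,p)^TH'_w(p,q)\,\xi(w,q),
\end{equation}
with $H'$ polynomial in $\chi(w),\chi(p),\chi(q)$. By averaging, we may assume $H'_w(q,p)=H'_w(p,q)^T$.

Let $R(w,p)$ be obtained by stacking $D(w,p)$ and $\|\xi\|^2I-\xi\xi^T$, where $\xi=\xi(w,p)$. Then $R\xi=0$. The null space of $R(w,p)$ is $\re\xi$ if $w\neq p$, and the tangent space of $\chi(M)$ if $w=p$. In the first case, $H'_w(p,p)$ is positive definite on it by \eqref{curv} and \eqref{factor}. In the second case, the same follows by dividing by $\|\xi\|^2$ and letting $w\to p$. By compactness, after adding a large multiple of $R(w,p)^TR(w,q)$ to $H'$, the matrices $H'_w(p,p)$ are uniformly positive definite. This does not change \eqref{factor}.

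\smallskip
{\it Step 3: return to the original coordinates.} In the ring $\mathcal A$ of kernels in $(w,p)$, let $\mathcal I$ and $\mathcal J$ be the ideals generated by the entries of $p-w$ and of $\xi(w,p)$, respectively. We show $\mathcal J\subseteq\mathcal I$.

Taylor expansion of $c$ at $\chi(w)$ shows that $D(w,w)\xi$ has entries in $\mathcal J^2$. Since $D''(w,w)$ has a bounded left inverse,
\begin{equation}\label{id1}
\mathcal J\subseteq\mathcal I+\mathcal J^2 .
\end{equation}

The Zariski closure of $M$ is smooth at every $p\in M$ with $\nabla G(p)\neq0$, and the conductor of the normalization has no common zero at a smooth point. Let $\psi$ be the sum of squares of real generators of the conductor. Then $\psi$ has finitely many zeros on $M$, and $\psi\chi$ agrees on $M$ with a polynomial map $\alpha$. The identity
\[
\psi(w)\xi(w,p)=\alpha(p)-\alpha(w)-(\psi(p)-\psi(w))\chi(p)
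\]
shows $\psi(w)\mathcal J\subseteq\mathcal I$. Let $\rho(w)$ be the distance from $w$ to a nonempty finite set $\Sigma\subset M$ containing those zeros. By the \L ojasiewicz inequality \cite[\S2.6]{BCR}, some power $\rho^j$ is $\psi$ times a bounded function. Thus
\begin{equation}\label{id2}
\rho^j\mathcal J\subseteq\mathcal I .
\end{equation}

Since $\chi$ is Lipschitz, for each $w_0\in\Sigma$ there is a bounded matrix function $P_{w_0}$ with $\chi(p)-\chi(w_0)=P_{w_0}(p)(p-w_0)$. Choose $w_0$ nearest to $w$. Then
\[
\xi(w,p)=P_{w_0}(p)(p-w)+P_{w_0}(p)(w-w_0)-(\chi(w)-\chi(w_0)).
\]
As $\Sigma$ is finite, the entries of $P_{w_0}(p)$ are kernels in $(w,p)$. It follows that
\begin{equation}\label{id3}
\mathcal J\subseteq\mathcal I+\rho\mathcal A .
\end{equation}
Iterating \eqref{id1}, and then using \eqref{id3} and \eqref{id2}, we get
\[
\mathcal J\subseteq\mathcal I+\mathcal J^{j+1}\subseteq\mathcal I+\rho^j\mathcal J\subseteq\mathcal I .
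\]

Hence $\xi(w,p)=Z(w,p)(p-w)$ for a matrix of kernels $Z$, whose top block can be taken to be the identity. The family $H_w(p,q)=Z(w,p)^TH'_w(p,q)Z(w,q)$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
We may assume $K$ is not an ellipsoid. After dilating $K$, we may also assume that $p'=p-e$ has norm at most $1/2$ for all $p\in M$. Take $L,H_w$ from Lemma~\ref{lem:secant} and $k,\nu_1$ from Lemma~\ref{lem:kernel}. Define positive kernels
\[
\sigma=\tfrac12(1+p^Tq),\qquad \nu_2=\tfrac18+p'^Tq'+2\|p'\|^2\|q'\|^2 .
\]
Then $\nu_2(p,p)\leq1/2$. From $1-\sigma=\|p'-q'\|^2/4$ we get
\begin{equation}\label{cap}
\tfrac12\nu_2+1-\sigma=\big(\tfrac14+\|p'\|^2\big)\big(\tfrac14+\|q'\|^2\big)\succeq0 .
\end{equation}

List the constant $1$ and finitely many functions on $M$ in terms of which $\nu_1$, $\nu_2$ and $kL$ are expressed. Multiply the list by a small positive constant and append one square root, so as to obtain a vector $\varphi$ with
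\[
\|\varphi(p)\|^2=1-\nu_1(p,p)-\nu_2(p,p).
\]
Put $\nu_3=\varphi(p)^T\varphi(q)$ and $\mu=\nu_1+\nu_2+\nu_3-1$. Then
\begin{equation}\label{mu}
\mu(p,p)=0,\qquad kH_w+\mu I\succeq0\quad(w\in M).
\end{equation}

Let $U$ be the span of the entries of $\varphi(p)$ and $p\otimes\varphi(p)$. The kernel $1+\mu\sigma$ lies in $U\otimes U$, and by \eqref{cap},
\[
1+\mu\sigma=\nu_3\sigma+\nu_1\sigma+\tfrac12\nu_2\,p^Tq+\big(\tfrac12\nu_2+1-\sigma\big)\succeq\nu_3\sigma .
\]
In any basis of $U$, the kernel $\nu_3\sigma$ has a positive definite coefficient matrix. So there is a basis $v=(v_1,\ldots,v_N)$ of $U$ with
\[
1+\mu\sigma=v(p)^Tv(q).
\]
In particular $\|v(p)\|=1$. Since $1\in U$, there is $c_0\in\re^N$ with $c_0^Tv(p)=1$. As $v$ is not constant, $\|c_0\|>1$. Thus $B=I-c_0c_0^T$ is invertible, and $v(p)^TBv(q)=\mu\sigma$.

The entries of $kL-\mu\cdot(p+q)$ are symmetric kernels in $U\otimes U$. So there is a symmetric matrix $A(w)$, linear in $w\in\re^{m+1}$, with
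\begin{equation}\label{pencil}
v(p)^TA(w)v(q)=\big(kL-\mu\cdot(p+q)\big)^Tw .
\end{equation}
For $w\in M$ we have $(p-w)^T(q-w)=2\sigma-(p+q)^Tw$. Therefore
\[
v(p)^T\big(A(w)+2B\big)v(q)=(p-w)^T(kH_w+\mu I)(q-w).
\]
This kernel is positive by \eqref{mu}, and the vectors $v(p)$ span $\re^N$. Hence
\begin{equation}\label{lmi}
A(w)+2B\succeq0\qquad(w\in M).
\end{equation}

Now consider
\[
T=\{(x,x')\in\re^{2N}:\ c_0^Tx=1,\ c_0^Tx'=0,\ \|x\|^2+\|x'\|^2\leq1\}.
\]
It is a Euclidean ball of positive radius in an affine space. With $Y=xx^T+x'x'^T$, define quadratic functions $f_0$ and $f=(f_1,\ldots,f_m)$ by
\begin{equation}\label{functional}
A(t,u)\bullet Y=t\,f_0-u^Tf .
\end{equation}
On $T$ we have $B\bullet Y\leq0$. By \eqref{lmi}, the functional \eqref{functional} is nonnegative on $M$, and hence on $\Lambda$.

It is also nonzero. Otherwise \eqref{lmi} would give $(A(w)+2B)x=0$ for all $w\in M$. Since $Bx\neq0$, the set $M$ would lie in an affine hyperplane missing $0$. Then $\Lambda$ would be a circular cone and $K$ an ellipsoid.

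As $e$ is interior to $\Lambda$, it follows that $f_0>0$ on $T$. Taking $t=h(u)$ in \eqref{functional} now shows that $f/f_0$ maps $T$ into $K$.

Finally, let $p=(h(u),u)\in M$. The point $(v(p),0)$ lies in $T$. By \eqref{pencil} and \eqref{mu}, its functional \eqref{functional} is a positive multiple of $\ell(p)$, so its image is $\nabla h(u)$. Thus all of $\partial K$ is attained. For $p,q\in M$ and $s\in[0,1]$, the point
\[
x=sv(p)+(1-s)v(q),\qquad x'=\sqrt{s(1-s)}\,\big(v(p)-v(q)\big)
\]
lies in $T$ and has $Y=sv(p)v(p)^T+(1-s)v(q)v(q)^T$. As $s$ varies, its image covers the chord between the two corresponding boundary points. So the image of $T$ is $K$.
\end{proof}

Theorem~\ref{thm:rational} applies to the body in Example~\ref{exm:norm}, in every dimension $m\geq2$. For that body the denominator cannot be removed. Neither can the constraint: for $T=\re^n$ and $f_0>0$, the condition $t\geq h(u)$ says that the quadratic $tf_0-u^Tf$ is nonnegative. This is a linear matrix inequality, and it would imply Theorem~\ref{thm:dual}(iii). The denominator also overcomes Theorem~\ref{thm:primal}.

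\begin{exm}
Let $g$ be a general quartic close to $1-\sum_{i=1}^3(z_i^4+z_i^2)$, and let $K=S(g)\subset\re^3$. This body has positive curvature, and by Theorem~\ref{thm:primal} it is not a quadratic hull.

The complex projective surface of $g$ has finitely many planes that are tangent at three or more points. Indeed, noncollinear triples of points form a nine-dimensional family, and tangency of their plane at all three imposes nine independent conditions on a quartic. A collinear triple would force a line on the surface, and a general quartic contains none.

All real points of the surface lie on $\partial K$. So a supporting plane with a second point of tangency has a conjugate pair of them, and only finitely many such planes exist. Every other supporting plane has a single preimage under the Gauss map, which is an immersion there. It is therefore a smooth point of the dual surface. By Theorem~\ref{thm:rational}, $K$ is a quadratic rational image of a ball.
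\qed
\end{exm}

\noindent
{\it Remark:} We do not know whether Theorem~\ref{thm:primal} holds for $m=2$, or whether the assumption on $G$ in Theorem~\ref{thm:rational} can be dropped for $m\geq3$.

\end{document}
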